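# The statistical price of rank in relaxations for sparse principal components

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\ell_1$-penalized relaxation of sparse PCA recovers a $k$-sparse spike in dimension $p$ from order $k\log p$ samples when it is restricted to rank one. Without this restriction it can require order $k^2\log p$ samples. We study the ranks in between. When the rank is at most $r$, with $\log^2p\ll r\ll k^2/\log^6k$, we prove that exact recovery has a sharp threshold at
$$n=\frac{\sqrt{\pi/2}}{(\sqrt{1+\beta}-1)^2}\;k\sqrt r,$$
where $\beta$ is the strength of the spike. Below the threshold no choice of the penalty succeeds. Just below it, the solution of the optimally tuned program is asymptotically orthogonal to the spike. We also determine the sample complexity up to constants for all ranks outside a window around $r=k^2$. In particular, ranks up to order $\log^2p$ attain the information-theoretic rate, and over a wide range of sample sizes a wrong solution of the semidefinite relaxation must have rank at least of order $(n/k)^2$.

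## 1. Introduction

Sparse principal component analysis seeks a direction of large variance that involves few coordinates. A standard approach, due to d'Aspremont et al. [9], replaces a unit vector $z$ by the matrix $Z=zz^T$, penalizes the entrywise $\ell_1$-norm of $Z$, and drops the requirement that $Z$ have rank one. The result is a semidefinite program (SDP).

Amini and Wainwright [3] analyzed this SDP in the spiked covariance model. For $k=O(\log p)$, they showed that order $k^2\log p$ samples guarantee a correct rank-one solution. They also showed that order $k\log p$ samples, the information-theoretic minimum, suffice *if a rank-one solution exists*.

Later work clarified these two extremes. Rank-one estimators attain the minimax rate [19]. Guarantees for semidefinite relaxations at the $k^2$ scale were extended in [6, 16], and sharpened to $k^2\log(p/k^2)$ in [12] by way of covariance thresholding [11]. Krauthgamer, Nadler and Vilenchik [14] proved that the rank-one hypothesis fails when $p$ is a large multiple of $n$ and $k\ge 2p/\sqrt n$, within a range of $k$.

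The conditional theorem of [3] suggests a different question. What happens if "rank one" is replaced by "rank at most $r$"? Equivalently, how many samples are needed by the global optimum of the Burer–Monteiro factorization [8] with $r$ columns? To our knowledge this question has not been studied. The closest results are deterministic. Del Pia and Zhou [10] use low rank to round SDP solutions, and their inequality (7b) below, combined with the rank-one theory, points to a sample size of order $kr\log p$. Bandeira, Mixon and Steinerberger [4] show that splitting a matrix into rank-one terms can increase its $\ell_1$-norm polynomially. McRae and Zhang [17] show that excess rank can worsen the local optima of the matrix Lasso.

We show that the answer is $k(\log p+\sqrt r)$ for $r$ up to nearly $k^2$, and we find the exact constant when the second term dominates. The constant has a simple meaning. Among matrices of rank $r$, unit trace and $\ell_1$-norm $k$, the best way to fit noise is to run ordinary PCA on
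$$m=k\sqrt{\pi r/2}$$
arbitrary coordinates. The threshold is the sample size at which the resulting spurious variance $(1+\sqrt{m/n})^2$ equals the true variance $1+\beta$. The difficulty lies in proving that no other matrix does better, including matrices that select their coordinates from the data.

Section 2 states the results. Sections 3 and 4 prove achievability, Section 5 proves the converses, and Section 6 lists open questions. Three technical arguments are placed in appendices.

### 1.1. Notation

For a matrix $A$, we write $\|A\|_F$, $\|A\|_{\rm op}$ and $\|A\|_*$ for the Frobenius, spectral and nuclear norms, and $\|A\|_1=\sum_{i,j}|A_{ij}|$. The inner product $\langle\cdot,\cdot\rangle$ is the entrywise one. The rows of a matrix $V$ are $v_i$, and $V_S$ is the submatrix of rows in $S$. A standard Gaussian matrix has i.i.d. $N(0,1)$ entries. Constants $C,c>0$ may change from line to line, and $C_\varepsilon$ depends only on $\varepsilon$. Limits are taken as $k\to\infty$ with $k<p$, and "w.h.p." means with probability tending to one.

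We use Gaussian concentration for Lipschitz functions, Gaussian isoperimetry and Chevet's inequality [15]. We also use the Sudakov–Fernique inequality in the following form [1]: of two Gaussian processes with the same mean function, the one with larger increment variances has the larger expected supremum.

## 2. Main results and consequences

As in [3], we observe $n$ i.i.d. samples from $N(0,\Sigma)$, where
$$\Sigma=\beta z^*z^{*T}+\Gamma,\qquad \Gamma=\begin{bmatrix}I_k&0\\0&\Gamma_{p-k}\end{bmatrix},\qquad 0\preceq\Gamma_{p-k}\preceq I.$$
Here $\beta>0$ is fixed, and $z^*=s/\sqrt k$, where $s$ has entries $\pm1$ on $S=\{1,\dots,k\}$ and vanishes elsewhere. Let $\widehat\Sigma$ be the sample covariance matrix. For $1\le r\le p$ and $\rho\ge0$, consider the program
$$\max_Z\ f(Z):=\langle\widehat\Sigma,Z\rangle-\rho\|Z\|_1\quad\text{subject to}\quad Z\succeq0,\ \operatorname{tr}Z=1,\ \operatorname{rank}Z\le r.\tag{1}$$
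The case $r=p$ is the SDP.

Call a matrix *correct* if it equals $zz^T$ with $\operatorname{sign}(z)=s$. We say that (1) is *exact* if its maximizer is unique and correct. We say that it *fails for every penalty* if there is no $\rho\ge0$ for which it has a correct maximizer.

### 2.1. The sharp threshold

Define
$$\theta^*:=\frac{\sqrt{\pi/2}}{(\sqrt{1+\beta}-1)^2},\qquad \tau^*:=1+\beta-\sqrt{1+\beta}.$$

**Theorem 1** (Sharp threshold). *Suppose that $r/\log^2p\to\infty$, that $r\log^6k/k^2\to0$, and that $n/(k\sqrt r)\to\theta\in(0,\infty)$.*

*(a) If $\theta>\theta^*$ and $\rho=\tau^*/k$, then (1) is exact w.h.p.*

*(b) If $\theta<\theta^*$, $\Gamma=I$ and $p\ge2k\sqrt r$, then w.h.p. (1) fails for every penalty.*

*(c) If $(1-(1+\beta)^{-1/2})\,\theta^*<\theta<\theta^*$, $\Gamma=I$, $p/n\to\infty$ and $\rho=\tau^*/k$, then $z^{*T}\widehat Zz^*\to0$ in probability, uniformly over maximizers $\widehat Z$.*

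**Remarks.** The threshold does not involve $p$, so the freedom to search over coordinates gives no first-order advantage in fitting noise. Part (b) covers penalties chosen by an oracle. Parts (a) and (c) show that the overlap with the spike jumps from zero to one at $\theta^*$.

### 2.2. General ranks

**Theorem 2** (Sample complexity as a function of rank). *Let $1\le r\le p$.*

*(a) For each $\tau\in(0,\beta)$ there is $C=C(\beta,\tau)$ such that (1) with $\rho=\tau/k$ is exact w.h.p. whenever*
$$n\ge C\Big[k\log p+\min\big\{k\sqrt r+r\log^3(2r),\ k^2\log(2r),\ p\big\}\Big].$$

*(b) Let $\Gamma=I$. For each $\delta>0$ there is $c=c(\beta,\delta)>0$ such that w.h.p. (1) fails for every penalty whenever*
$$\delta k\log p\le n\le c\min\big\{k\sqrt r,\ k^2\log(2+r/k^2),\ p\big\}.$$

**Remarks.** For $k\le p/2$ and small $\delta$, no method succeeds w.h.p. with fewer than $\delta k\log p$ samples [3, Theorem 3]. The sample complexity of (1) with $\Gamma=I$ therefore has the following order, for any fixed $\eta>0$.

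| Rank | Sample complexity |
|---|---|
| $r\le k^2/\log^6k$ | $k\log p+\min\{k\sqrt r,\,p\}$ |
| $r\ge k^{2+\eta}$ | $k\log p+k^2\log r$ |

In the remaining window our bounds do not match, and differ by a factor $O(\log^2k)$. The case $r=1$ of part (a) contains Theorem 2(b) of [3], without the restriction $k=O(\log p)$ and without the further conditions imposed there on $\Gamma$.

**Corollary 3.** *(a) Let $\Gamma=I$, $k\ge\log^2p$ and $p/(k\log p)\to\infty$. Then (1) can be made exact w.h.p. with $n=O(k\log p)$ if and only if $r=O(\log^2p)$.*

*(b) There are $C,c>0$, depending on $\beta$, with the following property. If $\rho=\beta/(2k)$ and $Ck\log p\le n\le k^2/\log^3k$, then w.h.p. every solution of the SDP is either correct or of rank greater than $c(n/k)^2$.*

*Proof.* Part (a) is immediate from Theorem 2. For (b), apply Theorem 2(a) with $r=\min\{p,\lfloor c(n/k)^2\rfloor\}$. An SDP solution of rank at most $r$ also solves (1). ∎

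## 3. Proof of Theorems 1(a) and 2(a)

### 3.1. High-level proof outline

We construct a correct candidate from the block $S\times S$, as in [3]. We then show that it can be beaten only by a matrix that fits noise. To measure how well noise can be fitted, let $X\in\mathbb R^{n\times p}$ be standard Gaussian and set
$$T(K):=\{V\in\mathbb R^{p\times r}:\ \|V\|_F\le1,\ \|V_{S^c}V_{S^c}^T\|_1\le K\},\qquad w_n(K):=\mathbb E\max_{V\in T(K)}\|XV\|_F .$$

**Proposition 4.** *Let $\varepsilon\in(0,1/4)$ and $K\ge\max\{1,\varepsilon k\}$. For all $n\ge1$,*

*(a)* $\ w_n(K)^2\le n+C_\varepsilon\big(K\sqrt{n\log(2r)}+\sqrt{nK\log p}+K\log p\big)$;

*(b)* $\ w_n(K)\le(1+\varepsilon)\big(\sqrt n+(\pi r/2)^{1/4}\sqrt K\big)+C_\varepsilon\big(\sqrt{K\log p}+\sqrt{r\log^3(2r)}\big)$.

Part (b) is the main step, and is proved in Section 4. Part (a) is proved in Appendix A.

### 3.2. A deterministic sufficient condition

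Let $\rho=\tau/k$, $\alpha=\beta-\tau>0$ and $M=\widehat\Sigma-\tau z^*z^{*T}$. Let $\lambda$ be the top eigenvalue of $M_{SS}$. Let $\hat z$ be a corresponding unit eigenvector, extended by zeros, with $\langle\hat z,z^*\rangle\ge0$. Put $b=M\hat z-\lambda\hat z$, a vector supported on $S^c$, and
$$\mathcal M:=\max\{\langle\widehat\Sigma,Z\rangle-\rho\|Z_{S^cS^c}\|_1:\ Z\text{ feasible for (1)},\ Z\hat z=0\}.$$

**Lemma 5.** *Suppose that $\operatorname{sign}(\hat z)=s$ and $\|b\|_\infty\|\hat z\|_\infty\le\rho$. Then $f(\hat z\hat z^T)=\lambda$, and every feasible $Z$ satisfies*
$$f(Z)\le\mu\lambda+(1-\mu)\mathcal M,\qquad\text{where }\mu=\hat z^TZ\hat z.\tag{2}$$
*In particular, (1) is exact if $\mathcal M<\lambda$.*

*Proof.* The first claim holds because $\|\hat z\|_1=\langle s,\hat z\rangle$. Let $\Pi=I-\hat z\hat z^T$ and $Z'=\Pi Z\Pi$. This matrix has rank at most $r$, has trace $1-\mu$, and agrees with $Z$ on $S^c\times S^c$. Since $\|Z_{SS}\|_1\ge s^TZs$,
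$$f(Z)\le\langle M,Z\rangle-2\rho\|Z_{S^cS}\|_1-\rho\|Z'_{S^cS^c}\|_1,\qquad \langle M,Z\rangle=\mu\lambda+2b^TZ\hat z+\langle M,Z'\rangle .$$
Now use $|b^TZ\hat z|\le\rho\|Z_{S^cS}\|_1$ and $M\preceq\widehat\Sigma$. ∎

### 3.3. Noise in a sample covariance

In this subsection constants may depend on $\beta$ and $\tau$.

**Lemma 6.** *If $n\ge Ck\log p$, then the hypotheses of Lemma 5 hold w.h.p. Moreover $\lambda\to1+\alpha$ and $\|\hat z-z^*\|_2\to0$ in probability.*

*Proof.* W.h.p. $M_{SS}$ is within $C\sqrt{k/n}=o(1)$ of $I+\alpha z_S^*z_S^{*T}$ in spectral norm. This gives $\lambda\to1+\alpha$ and $\|\hat z-z^*\|_2\le C\sqrt{k/n}$.

The law of $M_{SS}$ is invariant under rotations that fix $z_S^*$. Hence the component of $\hat z$ orthogonal to $z^*$ has a uniformly distributed direction in the orthogonal complement of $z_S^*$ in $\mathbb R^S$. Therefore, w.h.p.,
$$\|\hat z-z^*\|_\infty\le o(k^{-1/2})+C\sqrt{(\log k)/n}\le1/(2\sqrt k).$$

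Conditionally on the data in $S$, the entries of $b$ are centered Gaussian with variance at most $\hat z^T\widehat\Sigma\hat z/n$. So $\|b\|_\infty\le C\sqrt{(\log p)/n}$ w.h.p., and $\|b\|_\infty\|\hat z\|_\infty\le\tau/k$. ∎

It remains to bound $\mathcal M$. Assume $n\ge Ck\log p$, and suppose that for some fixed $\varepsilon\in(0,1/4)$ and $0<\gamma<\sqrt\tau$,
$$w_n(K)\le\sqrt n\,\big(1+\varepsilon+\gamma\sqrt{K/k}\big)\qquad\text{for all }K\ge\varepsilon k.\tag{3}$$

The data matrix can be written as $\sqrt\beta\,\xi z^{*T}+X\Gamma^{1/2}$, with $\xi\sim N(0,I_n)$. Adding an independent matrix $X'(I-\Gamma)^{1/2}$ to $X\Gamma^{1/2}$ gives a standard Gaussian matrix. By Jensen's inequality, $\max_{T(K)}\|X\Gamma^{1/2}V\|_F$ thus has mean at most $w_n(K)$. This maximum is 1-Lipschitz in $X$. So w.h.p. it is at most $w_n(K)+2\sqrt{\log p}$ for all integers $K\le3p$.

Let $Z=VV^T$ be feasible with $Z\hat z=0$, and put $K=\lceil\|Z_{S^cS^c}\|_1+\varepsilon k\rceil\le3p$. Since $\|V^Tz^*\|_2\le\|z^*-\hat z\|_2$, w.h.p. all such $Z$ satisfy
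$$\langle\widehat\Sigma,Z\rangle^{1/2}\le1+2\varepsilon+\gamma\sqrt{K/k},\qquad \rho\|Z_{S^cS^c}\|_1\ge\tau(K/k-2\varepsilon).$$
Maximizing over $\sqrt{K/k}$ gives, w.h.p.,
$$\mathcal M\le\frac{(1+2\varepsilon)^2}{1-\gamma^2/\tau}+2\tau\varepsilon.\tag{4}$$

*Proof of Theorem 2(a).* Fix $\varepsilon$ and $\gamma$ so small that the right side of (4) is less than $1+\alpha$. For large $C$, condition (3) follows from Proposition 4(b), from Proposition 4(a), or from $w_n(K)\le\sqrt n+\sqrt p$, according to which term attains the minimum. Lemmas 5 and 6 complete the proof. ∎

*Proof of Theorem 1(a).* For $\tau=\tau^*$ we have $\alpha=\sqrt{1+\beta}-1$ and $\tau=\alpha(1+\alpha)$. Define
$$a:=\frac{\tau\theta}{\sqrt{\pi/2}}=\frac{1+\alpha}{\alpha}\cdot\frac{\theta}{\theta^*}.\tag{5}$$
The hypotheses imply that $k\log p$ and $r\log^3(2r)$ are both $o(n)$. By Proposition 4(b), condition (3) eventually holds for any $\varepsilon>0$ and any $\gamma^2>\sqrt{\pi/2}/\theta$. Whenever $a>1$, (4) therefore gives
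$$\mathcal M\le\frac a{a-1}+o_P(1).\tag{6}$$
If $\theta>\theta^*$, then $a/(a-1)<1+\alpha$, and Lemmas 5 and 6 apply. ∎

## 4. Proof of Proposition 4(b)

We cover the nonconvex constraint set by convex pieces whose number does not depend on $p$. We then bound the Gaussian width of each piece, and transfer this bound to $\|XV\|_F$ by Gaussian comparison.

### 4.1. Covering by convex sets

**Lemma 7.** *Let $V$ have $r$ columns, and suppose that $Z=VV^T$ has $\|Z\|_1\le K$. Then*
$$\text{(7a)}\ \ \|Vy\|_1\le\sqrt K\|y\|_2,\qquad\text{(7b)}\ \ \sum_i\|v_i\|_2\le\sqrt{rK},\qquad\text{(7c)}\ \ \sum_i\|Ze_i\|_2\le\sqrt{K\operatorname{tr}Z}.$$

*Proof.* We may discard zero rows. For a sign vector $u$ we have $\|V^Tu\|_2^2=u^TZu\le K$, which gives (7a).

For (7b), which appears in [10], let $A=\sum_iv_iv_i^T/\|v_i\|_2$. Then $\|A\|_F^2\le K$ and $\operatorname{tr}A\le\sqrt r\|A\|_F$.

For (7c), let $D$ be diagonal with entries $\|Ze_i\|_1$. Diagonal dominance gives $Z\preceq D$, so that $V^TD^{-1}V\preceq I$. Hence $\sum_i\|Ze_i\|_2^2/D_{ii}\le\operatorname{tr}Z$, and Cauchy–Schwarz applies. ∎

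Consequently,
$$\|VV^T\|_1\le(\sqrt k+\sqrt K)^2\le4K/\varepsilon\qquad\text{for }V\in T(K)\text{ and }K\ge\varepsilon k.\tag{8}$$

For a norm $N$ on $\mathbb R^r$, define the convex set
$$\mathcal C(N,K):=\Big\{V:\ \|Vy\|_1\le N(y)\text{ for all }y,\quad\sum_iN(v_i)\le K\Big\}.$$

**Lemma 8.** *There is a family of at most $\exp(C_\varepsilon r^2\log^2(2r))$ norms $N$ such that the sets $\mathcal C(N,(1+3\varepsilon)K)$ cover all matrices $V$ with $r$ columns and $\|VV^T\|_1\le K$.*

*Proof.* By Talagrand's embedding theorem [18], for each $V$ there is a matrix $W$ with $\ell=\lceil C\varepsilon^{-2}r\log(2r)\rceil$ rows such that
$$\|Vy\|_1\le\|Wy\|_1\le(1+\varepsilon)\|Vy\|_1\quad\text{for all }y.$$
By (7a), the entries of $W$ are at most $2\sqrt K$ in absolute value. Round them to multiples of $\varepsilon\sqrt K/(\ell r)$ to obtain $W_0$, and put $N(y)=\|W_0y\|_1+\varepsilon\sqrt{K/r}\,\|y\|_2$. Then
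$$\|Vy\|_1\le N(y)\le(1+\varepsilon)\|Vy\|_1+2\varepsilon\sqrt{K/r}\,\|y\|_2.$$
Summing over $y=v_i$ and using (7b) gives $\sum_iN(v_i)\le(1+3\varepsilon)K$. There are at most $(C\ell r/\varepsilon)^{\ell r}$ choices of $W_0$. ∎

### 4.2. The width of one piece

The constant $\sqrt{\pi/2}$ comes from the next lemma. Its proof splits the sign function into a linear part and a remainder, as in Rietz's approach to Grothendieck's inequality (see [2]).

**Lemma 9.** *Let $H$ be standard Gaussian with $r$ columns and at most $p$ rows, and let $\|B\|_F\le1$. Then*
$$\Big(\mathbb E\sup_{V\in\mathcal C(N,K)}\langle H,VB\rangle\Big)^2\le K\big(\sqrt{\pi r/2}+Cr^{1/4}+C\log p\big).$$

*Proof.* Let $g,g',x$ be independent standard Gaussian vectors in $\mathbb R^d$, where $d=r+\lceil\log^2p\rceil$. Call a function $\phi$ on $\mathbb R^d$ a *weight* if $0\le\phi\le p$ and $\mathbb E\phi(g)\le1$. For a weight $\phi$, an $L$-Lipschitz function $\psi$, and $q\in\{1,3\}$,
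$$\big(\mathbb E\,\phi(g)|\psi(g)|^q\big)^{1/q}\le|\mathbb E\psi(g)|+CL\sqrt{\log p}.\tag{9}$$
To see this, center $\psi$ and apply Hölder's inequality with exponent $1+\log p$ on $|\psi-\mathbb E\psi|^q$. The conjugate norm of $\phi$ is at most $e$.

*Reduction to one function.* Let $V=V(H)$ be a measurable maximizer. Extend each row $h_i$ of $H$ to $\mathbb R^d$ by independent Gaussian coordinates, and set
$$v(g)=\sum_i\mathbb E[v_i\mid h_i=g],\qquad Q=\mathbb E[v(g)g^T]=\sum_i\mathbb E[v_ih_i^T].$$
The expected supremum is at most $\|Q\|_F$. By Jensen's inequality, $N(v(g))/K$ is a weight. So is $\phi_y(g):=|\langle v(g),y\rangle|$, for each $y$ with $N(y)\le1$.

Let $N^*$ be the dual norm, and put $\psi(u)=N^*(Qu)$. By (9) applied to linear functions, $\psi(u)\le C\sqrt{\log p}\,\|u\|_2$. Thus the seminorm $\psi$ is $C\sqrt{\log p}$-Lipschitz, and a second use of (9) gives
$$\|Q\|_F^2=\mathbb E\langle v(g),Qg\rangle\le\mathbb E[N(v(g))\psi(g)]\le K\big(\mathbb E\psi(x)+C\log p\big).\tag{10}$$

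*Linearizing the sign.* Write $\hat g=g/\|g\|_2$ and $\eta(u)=\sqrt{\pi/2}\operatorname{sign}(u)-u$. Then
$$Qx=\sqrt{\pi/2}\;\mathbb E_g\big[v(g)\|g\|_2\operatorname{sign}\langle\hat g,x\rangle\big]-\zeta(x),\qquad\zeta(x):=\mathbb E_g\big[v(g)\|g\|_2\,\eta(\langle\hat g,x\rangle)\big].$$
By (9), the first term has $N^*$-norm at most $\sqrt{\pi/2}\,(\sqrt d+C\sqrt{\log p})$.

For the second term, let $A=\mathbb E\zeta\zeta^T$. We have $|\langle y,\zeta\rangle|\le\|A^{1/2}y\|_2\|A^{-1/2}\zeta\|_2$, with the inverse taken on the range of $A$. Hence
$$\mathbb EN^*(\zeta)\le\sqrt r\,\sup_{N(y)\le1}\big(\mathbb E\langle y,\zeta\rangle^2\big)^{1/2}.\tag{11}$$
For standard Gaussian variables $u,u'$ with correlation $c$, we have $\mathbb E\eta(u)\eta(u')=\arcsin c-c$, which is at most $|c|^3$ in absolute value. Therefore
$$\mathbb E\langle y,\zeta\rangle^2\le\mathbb E\left[\phi_y(g)\phi_y(g')\frac{|\langle g,g'\rangle|^3}{\|g\|_2^2\|g'\|_2^2}\right].\tag{12}$$

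*The third moment.* By (9), the seminorm $u\mapsto(\mathbb E\phi_y(g)|\langle g,u\rangle|^3)^{1/3}$ is $C\sqrt{\log p}$-Lipschitz. Its Gaussian mean is at most $C(\mathbb E\phi_y(g)\|g\|_2^3)^{1/3}\le C\sqrt d$. Applying (9) to this seminorm yields
$$\mathbb E\,\phi_y(g)\phi_y(g')|\langle g,g'\rangle|^3\le C(\sqrt d+\log p)^3\le Cd^{3/2}.$$
So the event $\|g\|_2\|g'\|_2\ge d/4$ contributes at most $Cd^{-1/2}$ to (12). Its complement contributes at most $p^2de^{-cd}$. This is also at most $Cd^{-1/2}$, because $p\le e^{\sqrt d}$.

By (11), $\mathbb EN^*(\zeta)\le Cr^{1/4}$. Substituting into (10) and using $\sqrt d\le\sqrt r+\log p+1$ proves the lemma. ∎

### 4.3. Gaussian comparison

For a matrix $Y$ with $p$ rows, let
$$R(Y):=\|XY\|_*-(1+\varepsilon)\sqrt n\,\|Y\|_*.$$

**Lemma 10.** *Let $\mathcal Y\subset\mathbb R^{p\times t}$ be bounded, where $t\le\min\{n,p\}$, and let $H\in\mathbb R^{p\times t}$ be standard Gaussian.*

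*(a) If $\|Y\|_*\le1$ on $\mathcal Y$, then*
$$\mathbb E\sup_{\mathcal Y}R(Y)\le C\sqrt t+C_\varepsilon\,\mathbb E\sup_{\mathcal Y}\|H^TY\|_*.$$

*(b) If $D\succ0$ and $Y^TY\preceq D^2$ on $\mathcal Y$, then*
$$\mathbb E\sup_{\mathcal Y}\|XY\|_*\le(1+\varepsilon)\Big(\sqrt n\operatorname{tr}D+\mathbb E\sup_{\mathcal Y}\langle H,Y\rangle\Big)+C_\varepsilon\|D\|_F\sqrt{\operatorname{tr}D\,\operatorname{tr}D^{-1}}.$$

The proof is in Appendix B. For $t>1$, the usual proof of Chevet's inequality is obstructed by a skew-symmetric term. Bosch [7] isolates this term and proves an asymptotic matrix Gordon inequality for a fixed number of columns. We need only maxima, but our number of columns grows, so we require the explicit error bound in (b).

### 4.4. Combining the bounds

It suffices to prove Proposition 4(b) with $1+C\varepsilon$ in place of $1+\varepsilon$. Since $w_n(K)$ increases with $n$, we may assume $n\ge r$. Set $t=\lceil c_\varepsilon r/\log(2r)\rceil\le r$, where $c_\varepsilon\le1/2$ is chosen in step B.

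*Step A: splitting the columns.* The set $T(K)$ is invariant under rotations on the right. We may therefore assume that a maximizer $V$ satisfies
$$XV=\|XV\|_F\,P\operatorname{diag}(b_1,\dots,b_r),$$
where $P^TP=I$, $b_1\ge\dots\ge b_r\ge0$ and $\sum_jb_j^2=1$.

Let $B'$ be the diagonal matrix that keeps $b_1,\dots,b_t$. Let $B$ keep the other entries, rounded down to multiples of $\varepsilon/\sqrt r$. Then $\|B\|_{\rm op}\le t^{-1/2}$, and $\|VB'\|_*+\|VB\|_*\le1$ by Cauchy–Schwarz. Hence
$$(1-\varepsilon)\|XV\|_F\le\|XVB'\|_*+\|XVB\|_*\le(1+\varepsilon)\sqrt n+R(VB')+R(VB).\tag{13}$$

*Step B: the first $t$ columns.* Apply Lemma 10(a), together with $\|H^TVB'\|_*\le\|H^TV\|_F$. Then apply Proposition 4(a) with $t$ samples. For small enough $c_\varepsilon$,
$$\mathbb E\sup R(VB')\le C\sqrt t+C_\varepsilon w_t(K)\le\varepsilon r^{1/4}\sqrt K+C_\varepsilon\big(\sqrt r+\sqrt{K\log p}\big).\tag{14}$$

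*Step C: the remaining columns.* Let $\delta=\varepsilon/r$ and $Y=VB$. Approximate $Y^TY$ within $\delta^2$ in spectral norm by an element of a net of the symmetric unit ball, and add $2\delta^2I$. This produces $D\succ0$, from a fixed family of size at most $(3/\delta^2)^{r^2}$, with
$$Y^TY+\delta^2I\preceq D^2\preceq Y^TY+3\delta^2I.$$
It follows that
$$\operatorname{tr}D\le\|Y\|_*+2\varepsilon\le3,\qquad\operatorname{tr}D^{-1}\le r^2/\varepsilon,\qquad\|D\|_F^2\le4/t.$$

Group the matrices $Y$ according to $B$, $D$, and the norm assigned to $V_{S^c}$ by Lemma 8. There are at most $\exp(C_\varepsilon r^2\log^2(2r))$ groups. Within a group, the rows in $S$ contribute at most $\mathbb E\|H_SB\|_F\le\sqrt k$ to $\mathbb E\sup\langle H,Y\rangle$. The other rows are controlled by Lemma 9. Thus Lemma 10(b) bounds the mean of $\sup R(Y)$ over one group by
$$4\varepsilon\sqrt n+(1+C\varepsilon)(\pi r/2)^{1/4}\sqrt K+C_\varepsilon\big(\sqrt{K\log p}+r/\sqrt t\big).\tag{15}$$

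Each of these suprema is $t^{-1/2}$-Lipschitz in $X$, since $\|Y\|_F\le t^{-1/2}$. Taking the maximum over all groups therefore adds at most
$$C_\varepsilon r\log(2r)/\sqrt t\le C_\varepsilon\sqrt{r\log^3(2r)}$$
to the expectation. Combining this with (13)–(15) completes the proof. ∎

## 5. Proof of the converse results

Throughout this section $\Gamma=I$. Set $L_0:=\|\widehat\Sigma_{SS}s_S\|_\infty$. Each entry of $\widehat\Sigma_{SS}s_S$ averages $n$ independent variables with mean $\pm(1+\beta)$ and subexponential norm $O(\sqrt k)$. For $n\ge\delta k\log p$, Bernstein's inequality gives, w.h.p.,
$$L_0\le1+\beta+C(\beta,\delta)\sqrt{k(\log k)/n}.\tag{16}$$

**Lemma 11.** *If some feasible $Z_0$ has $\|Z_0\|_1\le k$ and $\langle\widehat\Sigma,Z_0\rangle>L_0$, then (1) fails for every penalty.*

*Proof.* Suppose that $zz^T$ is a correct maximizer. Stationarity on the unit sphere of $\mathbb R^S$ gives
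$$\widehat\Sigma_{SS}z_S-\rho\|z\|_1s_S=f(zz^T)\,z_S.$$
Take the inner product with $s_S$ and divide by $\|z\|_1$. This yields $f(zz^T)\le L_0-\rho k<f(Z_0)$, a contradiction. ∎

Our first test matrix is built from an off-support block of $\widehat\Sigma$, as is the full-rank construction in [14].

**Lemma 12.** *Let $m\le p-k$ with $m\to\infty$, and let $\ell\le\min\{r,m,n\}$. There is a feasible $Z_0$ such that, w.h.p.,*
$$\|Z_0\|_1\le1+\big(\sqrt{2/\pi}+o(1)\big)m/\sqrt\ell,\qquad\langle\widehat\Sigma,Z_0\rangle\ge(1-o(1))\,m/n.$$
*If also $m/n\to x^2\in(0,\infty)$ and $\ell/n\to0$, then $\langle\widehat\Sigma,Z_0\rangle\ge(1+x)^2-o_P(1)$.*

*Proof.* Fix $m$ coordinates in $S^c$. Let $P$ project onto the top $\ell$ eigenvectors of the corresponding block of $\widehat\Sigma$, and set $Z_0=P/\ell$.

The value $\langle\widehat\Sigma,Z_0\rangle$ is the average of the top $\ell$ eigenvalues. The block has rank at most $n$, so this average is at least its trace divided by $n$. The last assertion follows from the Marchenko–Pastur law.

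By rotational invariance, the off-diagonal part of each column of $P$ has a uniformly distributed direction in $\mathbb R^{m-1}$. Concentration on the sphere and a union bound show that, w.h.p., its $\ell_1$-norm is at most $(1+o(1))\sqrt{2m/\pi}\,\|Pe_i\|_2$ for every $i$. Finally, $\sum_i\|Pe_i\|_2\le\sqrt{m\ell}$. ∎

*Proof of Theorem 1(b).* By (16), $L_0\le1+\beta+o_P(1)$. Apply Lemma 12 with $\ell=r$ and $m=\lfloor(1-\varepsilon)k\sqrt{\pi r/2}\rfloor$. Then $\|Z_0\|_1\le k$ w.h.p. Moreover,
$$x^2=(1-\varepsilon)(\sqrt{1+\beta}-1)^2\,\theta^*/\theta.$$
For small $\varepsilon$ we have $(1+x)^2>1+\beta$, and Lemma 11 applies. ∎

*Proof of Theorem 1(c).* With $a$ as in (5), the hypothesis says that $a>1$ and $a/(a-1)>1+\alpha$. Apply Lemma 12 with $\ell=r$ and $x=1/(a-1)$. It gives
$$f(\widehat Z)\ge(1+x)^2-ax^2-o_P(1)=\frac a{a-1}-o_P(1).$$
Comparison with (2) and (6) forces $\hat z^T\widehat Z\hat z\to0$. Lemma 6 lets us replace $\hat z$ by $z^*$. ∎

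Large ranks require a different test matrix, which is constructed in Appendix C.

**Lemma 13.** *For each $L\ge1$ there are $q_0,c>0$ with the following property. Suppose that $m\le\min\{r,p-k\}$, that $q:=m/k^2\ge q_0$, and that $n\to\infty$ with $n\le ck^2\log q$. Then w.h.p. some feasible $Z_0$ has $\|Z_0\|_1\le k$ and $\langle\widehat\Sigma,Z_0\rangle>L$.*

*Proof of Theorem 2(b).* The hypothesis forces $k=o(p)$. By (16), w.h.p. $L_0\le L$ for a constant $L=L(\beta,\delta)\ge1$.

If $r\ge2q_0k^2$, use Lemma 13 with $m=\lceil r/2\rceil$. Otherwise, use Lemma 12 with $m=\lceil2Ln\rceil$ and $\ell=\min\{r,n\}$. In this case $n\le c\min\{k\sqrt r,\,k^2\log(2+2q_0),\,p\}$, so for small $c$ we have $m\le p-k$ and, w.h.p., $\|Z_0\|_1\le k$. In both cases Lemma 11 applies. ∎

## 6. Discussion

The gap between the two sample sizes in [3] is filled by varying the rank. The cost of rank is absorbed by $k\log p$ up to $r\asymp\log^2p$. It then grows as $k\sqrt r$, and becomes logarithmic in $r$ beyond $k^2$.

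These results concern global optima. They give no efficient algorithm for (1) when $r<p$, and it would be of interest to know at which rank local search begins to find the global optimum. Two statistical questions also remain. One is the exact order of the threshold for $r=k^{2+o(1)}$. The other is the sharp constant when $r\asymp\log^2p$, where coordinate selection and rank contribute at the same order.

## Appendix A: Proof of Proposition 4(a)

By (8), it suffices to prove the bound, with an absolute constant, for $Z=VV^T$ with $\operatorname{tr}Z\le1$ and $\|Z\|_1\le K$. The maximum of $\|XV\|_F$ is 1-Lipschitz in $X$, so its mean is within one of its median. It is therefore enough to prove the bound with probability $1/2$.

Let $x_i$ be the columns of $X$, and put $\omega(z)=\sqrt n\|z\|_2+\sqrt{\log p}\,\|z\|_1$. By Chevet's inequality, Markov's inequality and concentration, with probability at least $3/4$,
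$$\|Xz\|_2\le C\omega(z)\ \text{ for all }z,\qquad\max_i\|x_i\|_2\le R_0:=\sqrt n+C\sqrt{\log p}.$$

Consider a sequence of distinct indices $i_1,\dots,i_m$ with weights $\sigma_1,\dots,\sigma_m\in\{1/p,2/p,\dots,1\}$. Let $u=\sqrt{2\log(2r)}$, so that $\mathbb E(|N(0,1)|-u)_+\le1/r$. Define
$$\mathcal K_l=\Big\{x\in\mathbb R^n:\ \sum_{j<l}\sigma_j\Big(\frac{|\langle x,x_{i_j}\rangle|}{\|x_{i_j}\|_2}-u\Big)_+\le\frac2r\sum_{j<l}\sigma_j\Big\},\qquad\Delta_l=\operatorname{dist}(x_{i_l},\mathcal K_l).$$
By Markov's inequality, $\mathcal K_l$ has Gaussian measure at least $1/2$. Isoperimetry then gives $\mathbb E[e^{\Delta_l^2/4}\mid x_{i_1},\dots,x_{i_{l-1}}]\le2$.

There are at most $p^{2m}$ weighted sequences of length $m$. By a union bound, with probability at least $3/4$ all sequences of all lengths satisfy $\sum_{l\le m}\Delta_l^2\le Cm\log p$, and hence
$$\sum_{l\le m}\Delta_l\le Cm\sqrt{\log p}.\tag{17}$$

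Given $Z$, relabel the indices so that $\omega_i:=\omega(Ze_i)$ is nonincreasing. Let $\sigma_i$ be $\|v_i\|_2$ rounded up to a positive multiple of $1/p$. Then $|Z_{ij}|\le\sigma_i\sigma_j$, and $\sum_i\sigma_i\le2\sqrt{rK}$ by (7b). Let $z_i$ keep only the entries $j<i$ of $Ze_i$, so that
$$\|XV\|_F^2\le R_0^2+2\sum_i\langle x_i,Xz_i\rangle.$$
Write $x_i=x_i'+x_i''$, with $x_i'\in\mathcal K_i$ and $\|x_i''\|_2=\Delta_i$. The definition of $\mathcal K_i$ gives
$$\sum_i\langle x_i',Xz_i\rangle\le R_0\Big(uK+\frac2r\Big(\sum_i\sigma_i\Big)^2\Big)\le R_0(u+8)K.$$
Summation by parts in (17), followed by (7c), gives
$$\sum_i\langle x_i'',Xz_i\rangle\le C\sum_i\Delta_i\omega_i\le C\sqrt{\log p}\sum_i\omega_i\le C\big(\sqrt{nK\log p}+K\log p\big).$$
Since $r\le p$ and $K\ge1$, these estimates prove the claim. ∎

## Appendix B: Proof of Lemma 10

Below, $P$ ranges over $n\times t$ matrices with orthonormal columns, and $G\in\mathbb R^{n\times t}$ is standard Gaussian. By approximation, we may take all index sets to be finite.

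### B.1. Part (a)

Write the singular value decomposition as $Y=U\Lambda O^T$. Then $\|XY\|_*=\max_P\langle X,P\Lambda U^T\rangle$. For two triples $(P,\Lambda,U)$ and $(P',\Lambda',U')$,
$$P\Lambda U^T-P'\Lambda'U'^T=(P\Lambda-P'\Lambda')U^T+P'(U\Lambda-U'\Lambda')^T+P'(\Lambda'-\Lambda)U^T.$$
Comparing column norms shows that $\|\Lambda-\Lambda'\|_F\le\|U\Lambda-U'\Lambda'\|_F$. So the left side has squared Frobenius norm at most
$$(1+\varepsilon)^2\|P\Lambda-P'\Lambda'\|_F^2+C_\varepsilon^2\|U\Lambda-U'\Lambda'\|_F^2.$$
The Sudakov–Fernique inequality now gives
$$\mathbb E\sup R(Y)\le\mathbb E\sup\Big[(1+\varepsilon)\big(\langle G,P\Lambda\rangle-\sqrt n\operatorname{tr}\Lambda\big)+C_\varepsilon\langle H,U\Lambda\rangle\Big].$$
The first term is at most $2(\|G\|_{\rm op}-\sqrt n)_+$, whose mean is at most $C\sqrt t$. In the second, $\langle H,U\Lambda\rangle\le\|H^TY\|_*$. ∎

### B.2. Part (b)

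Put $\kappa=\operatorname{tr}D\operatorname{tr}D^{-1}\ge t^2$. After a rotation, $D=\operatorname{diag}(d_1,\dots,d_t)$.

Append to each $Y$ the $t$ rows of $(D^2-Y^TY)^{1/2}$, and enlarge $X$ and $H$ accordingly. By Jensen's inequality, this does not decrease the left side. It increases $\mathbb E\sup\langle H,Y\rangle$ by at most $t\|D\|_F\le\sqrt\kappa\|D\|_F$. We may thus assume that $Y^TY=D^2$ on $\mathcal Y$.

*Interpolation.* For $u\in[0,1)$ and $\nu\ge\lambda>0$, define
$$\mathcal H_u(P,Y)=\sqrt u\,\langle X,PY^T\rangle+\sqrt{1-u}\,\big(\langle G,PD\rangle+\langle H,Y\rangle\big),$$
$$F_u=\frac1\nu\log\sum_{P,Y}e^{\nu\mathcal H_u(P,Y)},\qquad\varphi(u)=\frac1\lambda\log\mathbb Ee^{\lambda F_u}.$$
Let $\mathbb G$ denote the average over independent samples $(P,Y)$ and $(P',Y')$ from the Gibbs measure proportional to $e^{\nu\mathcal H_u}$. Let $\widetilde{\mathbb E}$ denote expectation tilted by $e^{\lambda F_u}$.

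The covariances of the two interpolated processes differ by $\Delta-\|D\|_F^2$, where
$$\Delta=\langle I-P^TP',\,D^2-Y^TY'\rangle.$$
This quantity vanishes when the two samples coincide. Gaussian integration by parts therefore gives
$$\varphi'(u)=-\frac\lambda2\|D\|_F^2-\frac{\nu-\lambda}2\,\widetilde{\mathbb E}\,\mathbb G\Delta.\tag{18}$$

The symmetric parts of the two matrices in $\Delta$ are $\frac12(P-P')^T(P-P')$ and $\frac12(Y-Y')^T(Y-Y')$. Both are positive semidefinite, so their inner product is nonnegative. With $\omega_{ij}(Y,Y')=(Y^TY')_{ij}-(Y^TY')_{ji}$, it follows that
$$\Delta\ge\frac12\sum_{i<j}\frac{\omega_{ij}(PD,P'D)\,\omega_{ij}(Y,Y')}{d_id_j}.\tag{19}$$

*The skew term.* We claim that
$$\widetilde{\mathbb E}\,\mathbb G\,\omega_{ij}(Y,Y')^2\le\frac{2(d_i^2+d_j^2)}{\nu\lambda(1-u)},\tag{20}$$
and that the same bound holds for $\omega_{ij}(PD,P'D)$.

Regard $H$ and $Y$ as vectors $h$ and $y$. Then $\omega_{ij}(Y,Y')=y^TJy'$ for an antisymmetric matrix $J$ with $\|Jy\|_2^2=d_i^2+d_j^2$. For a smooth vector field $W(h)$ whose derivatives grow at most exponentially, the second-order Stein identity (see [5]) states that
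$$\mathbb E\big(\langle h,W\rangle-\operatorname{div}W\big)^2=\mathbb E\|W\|_2^2+\mathbb E\operatorname{tr}\big((\nabla W)^2\big).$$
Take $W=J\nabla\Psi$, where $\Psi=e^{\lambda F_u/2}$ and derivatives are in $h$. Since the left side is nonnegative and $J^T=-J$,
$$\mathbb E\operatorname{tr}\big(J^T\,\nabla^2\Psi\,J\,\nabla^2\Psi\big)\le\mathbb E\|J\nabla\Psi\|_2^2.\tag{21}$$

Let $\bar y$ and $A$ be the Gibbs mean and covariance of $y$. Then
$$\nabla\Psi=\tfrac\lambda2\Psi\sqrt{1-u}\;\bar y,\qquad\nabla^2\Psi=\tfrac\lambda2\Psi(1-u)\big(\nu A+\tfrac\lambda2\bar y\bar y^T\big).$$
Because $\bar y^TJ\bar y=0$, inequality (21) becomes
$$(1-u)\,\widetilde{\mathbb E}\big[\nu^2\operatorname{tr}(J^TAJA)+\nu\lambda\,(J\bar y)^TA(J\bar y)\big]\le\widetilde{\mathbb E}\|J\bar y\|_2^2\le d_i^2+d_j^2.$$
On the other hand,
$$\mathbb G(y^TJy')^2=\operatorname{tr}(J^TAJA)+2(J\bar y)^TA(J\bar y).$$
Both terms are nonnegative and $\nu\ge\lambda$, so (20) follows. Differentiating in $G$ instead of $H$ gives the bound for $PD$.

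*Conclusion.* By (18)–(20) and Cauchy–Schwarz,
$$\varphi'(u)\le\frac1{2\lambda(1-u)}\sum_{i<j}\frac{d_i^2+d_j^2}{d_id_j}\le\frac\kappa{2\lambda(1-u)}.$$
Integrate from $0$ to $u_1=(1+\varepsilon)^{-2}$. Jensen's inequality gives
$$\varphi(u_1)\ge(1+\varepsilon)^{-1}\,\mathbb E\max\langle X,PY^T\rangle.$$
Since $F_0$ is $\sqrt2\|D\|_F$-Lipschitz, concentration gives $\varphi(0)\le\mathbb EF_0+\lambda\|D\|_F^2$. Finally,
$$\lim_{\nu\to\infty}\mathbb EF_0\le\sqrt n\operatorname{tr}D+\mathbb E\max\langle H,Y\rangle.$$
The choice $\lambda=\sqrt\kappa/\|D\|_F$ completes the proof. ∎

## Appendix C: Proof of Lemma 13

Let $x_1,\dots,x_m\in\mathbb R^n$ be columns of the data matrix indexed in $S^c$. Consider the maximum of $\langle\widehat\Sigma,Z\rangle^{1/2}$ over feasible $Z$ supported on these coordinates with $\|Z\|_1\le k$. It is an $n^{-1/2}$-Lipschitz function of the $x_i$. It therefore suffices to find $Z_0$ with $\langle\widehat\Sigma,Z_0\rangle\ge4L$ with probability at least $1/2$.

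Set $\vartheta=16L/k$ and $b=2m/k=2\sqrt{mq}$. Let $\mathsf M(x,y)\ge0$ be the density of a pair of $\vartheta$-correlated standard Gaussian vectors with respect to an independent pair. Mehler's formula [13] reads
$$\mathsf M=\sum_{j\ge0}\vartheta^j\Pi_j,$$
where $\Pi_j$ is the kernel of the projection onto Hermite polynomials of degree $j$. The ranks $N_j$ of these projections satisfy $\sum_jN_ju^j=(1-u)^{-n}$. By hypercontractivity [13], every subseries of $\mathsf M$ has squared $L^4$-norm at most
$$\sum_j(9\vartheta^2)^jN_j=(1-9\vartheta^2)^{-n}\le q^{1/4},$$
provided that $c$ is small and $k$ is large.

Split $\mathsf M=\mathsf M_1+\mathsf M_2$, where $\mathsf M_1$ contains the terms with $\vartheta^j\ge m^{-1/2}$. Let $A_1=[\mathsf M_1(x_i,x_j)]$, which is positive semidefinite. Let $A_2$ be $[\mathsf M_2(x_i,x_j)]$ with its diagonal set to zero. Define
$$W=A_1+\frac{(A_2+2bI)^2}{4b}\succeq0,\qquad E=\frac{A_2^2}{4b}.$$
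Thus $W$ is the off-diagonal part of $[\mathsf M(x_i,x_j)]$ plus the positive semidefinite matrix $\operatorname{diag}(A_1)+bI+E$.

We first bound the corrections. We have
$$\mathbb E\operatorname{tr}A_1=m\sum_{\vartheta^j\ge m^{-1/2}}\vartheta^jN_j\le m^{3/2}q^{1/4}\le mb\,q^{-1/4}.$$
In $\mathbb E\operatorname{tr}A_2^4$, each closed walk on four distinct vertices contributes
$$\sum_{\vartheta^j<m^{-1/2}}\vartheta^{4j}N_j\le q^{1/4}/m.$$
There are at most $2m^3$ other walks, and each contributes at most $q^{1/2}$ by Hölder's inequality. Hence $\mathbb E\|E\|_F^2\le m^2q^{-1/2}$. Note also that $\|E\|_1\le m\|E\|_F$ and $\operatorname{tr}E\le b\|E\|_F$.

Next, the averages over $i\ne j$ of $\mathsf M(x_i,x_j)$ and of $\mathsf M(x_i,x_j)\langle x_i,x_j\rangle/n$ are U-statistics, with means $1$ and $\vartheta$. Their variances are at most $Cq^{1/4}/m\le C\vartheta^2q^{-3/4}$.

Now take $q_0$ large, and recall that $mb=o(m^2)$. By the inequalities of Markov and Chebyshev, with probability at least $1/2$,
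$$mb\le\operatorname{tr}W\le\tfrac32mb,\qquad\|W\|_1\le2m^2,\qquad\langle\widehat\Sigma,W\rangle\ge\tfrac34m^2\vartheta.$$
The matrix $Z_0=W/\operatorname{tr}W$ has rank at most $m\le r$. It satisfies $\|Z_0\|_1\le2m/b=k$ and $\langle\widehat\Sigma,Z_0\rangle\ge m\vartheta/(2b)=4L$. ∎
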